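# Drift estimation for ergodic stochastic differential equations without a balance condition on the time gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a dissipative stochastic differential equation in $\mathbb R^d$ with measurable coefficients and a bounded, uniformly elliptic diffusion matrix, observed with time gap $\Delta$ over a span $T$. The drift of some or all coordinates is linear in an unknown parameter. The diffusion matrix and the rest of the drift are unknown functions. For fixed $\Delta$ we construct a $\sqrt T$-consistent, asymptotically normal estimator, under a rank condition and a no-aliasing condition. When $\Delta\to0$, however slowly, we construct an estimator with the same first-order expansion as the likelihood estimator based on the continuous path. This second result assumes that the generalized eigenfunctions of the adjoint generator are complete. We verify completeness for reversible diffusions, for linear equations, and for bounded measurable drift perturbations of reversible Ornstein–Uhlenbeck processes.

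## 1. Introduction

Stochastic differential equations (SDEs) used in biology, physics and finance are calibrated from records whose sampling frequency is rarely chosen by the modeler. Such records are often long and coarse, and often only part of the dynamics has a credible parametric form. This paper asks how much of the accuracy available from a continuous path survives in that situation.

Let $X$ be an ergodic solution of the $d$-dimensional SDE
$$
dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t),\qquad a=\sigma\sigma^T, \tag{1.1}
$$
with generator $\mathcal L$, semigroup $(P_t)$ and stationary distribution $\pi$. We observe $X$ at the multiples of $\Delta$ in $[0,T]$. The parametric part of the model is the relation
$$
\mathcal Lf=B_0\mu ,\qquad \mu\in\mathbb R^{n_0}. \tag{1.2}
$$
Here $f:\mathbb R^d\to\mathbb R^{d_0}$ is a known polynomial map, and $B_0:\mathbb R^d\to\mathbb R^{d_0\times n_0}$ is a known Borel function of polynomial growth. In the main case, which we call the *drift model*, $f(x)=(x^1,\dots,x^{d_0})$. Then (1.2) says that the first $d_0\le d$ coordinates of $b$ equal $B_0\mu$. The other coordinates of $b$ and the whole of $a$ are unknown.

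Estimators obtained by discretizing the likelihood need a balance condition between $\Delta$ and $T$. Our starting point is the paper of Ganguly [5], which extends earlier work such as [26] to Hölder coefficients with Lyapunov-type growth. Its central limit theorem (CLT) for the drift assumes $T\Delta\to0$. It stresses that discretized estimators are unreliable for a fixed gap, and it leaves sparse data for future work.

For smooth, fully specified coefficients, higher-order expansions relax the condition to $T\Delta^p\to0$ for some $p$ [11, 24, 10]. Nguyen's recent theory of the exact multivariate maximum likelihood estimator (MLE) [20] also assumes smooth coefficients and polynomial decay of $\Delta$. Nishiyama [21] allows an unknown diffusion coefficient in dimension one, under a balance condition. The instrumental-variable CLT of [22] assumes $T\Delta^2\to0$.

Results without a balance condition use more structure. Gobet's local asymptotic normality theorem [6] concerns smooth parametric models. Sørensen's efficient martingale estimating functions [23] concern scalar parametric models and use exact conditional moments. For fixed $\Delta$, Kristensen [14] estimates scalar semiparametric models through the formula for the invariant density. The moment conditions of Hansen and Scheinkman [9] hold in any dimension, but apart from $\pi(b)=0$ they involve the diffusion matrix.

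We prove two results, in every dimension and for measurable coefficients satisfying Condition 2.1.

- For fixed $\Delta$, the parameter $\mu$ has a $\sqrt T$-consistent, asymptotically normal estimator, under a rank condition and a no-aliasing condition (Theorem 3.1). The same method gives the rate $\sqrt T$ for simple real eigenvalues of $\mathcal L$ that are not aliased, with no parametric model (Corollary 3.2).
- If $\Delta\to0$ and $T\to\infty$, with no relation between the two, the continuous-path covariance is attained in the drift model (Theorem 3.3). This needs a nonsingular information matrix and a completeness condition, which Proposition 3.4 verifies for reversible models and two classes of non-reversible ones.

The estimators evaluate $B_0$ only at the observations. They use no derivatives of the coefficients, no simulation and no solution of a Kolmogorov equation.

We project (1.2) onto finitely many eigenspaces, on which $\mathcal L$ is a logarithm of the transition operator. Inference from eigenpairs is a known idea [12, 7, 2]. The difficulty is that the eigenspaces are unknown. A histogram with cells of side $h$ approximates the transition operator with an error bound $h^\alpha$, where $\alpha$ may be tiny, and it has about $h^{-d}$ cells. No choice of $h$ makes both this bound and the second-order sampling error $o(T^{-1/2})$.

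Our main observation is that the transition frequencies at lags $1,\dots,J$ can be combined so that the bias bound becomes $h^{\alpha J}$. A coarse histogram is then enough. To first order, the only price is that an instrument is delayed by $J-1$ steps, and this costs nothing when the steps are short.

Several ingredients are borrowed. The histogram is Ulam's [25]. The recursion that combines the lags is the discrete Mori–Zwanzig, or transfer tensor, recursion of model reduction [1, 18]. Spectral theory on Lyapunov-weighted spaces is developed in [13]. Combining a growing number of moment conditions to reach efficiency is standard in econometrics [19]. What is new is the bias bound, the stochastic expansion of Proposition 4.6, and their consequences.

*Outline:* Section 2 defines the estimators and lists the assumptions. Section 3 states the results. Section 4 contains auxiliary results and Section 5 the proofs. Two technical lemmas are in Appendix A.

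*Notations:* • $\langle x\rangle=(1+|x|^2)^{1/2}$ and $V(x)=e^{\langle x\rangle}$. • $\mathbb B$ is the space of complex Borel functions with $\|w\|_V=\sup|w|/V<\infty$, and $\|\cdot\|_V$ also denotes its operator norm. • $\|\cdot\|_p$ is the norm of $L^p(\pi)$, or of $L^p(\mathbb P)$ for random variables. • Adjoints refer to the bilinear pairing $\pi(vw)$. • Operators act entrywise on vectors and matrices, and $|\cdot|$ is the Euclidean or Frobenius norm. • $C$ and $c$ are positive constants that may change from line to line.

## 2. Mathematical Framework

### 2.1. Estimation of the slow part of the generator

Choose a multiple $\tau$ of $\Delta$, an integer $J\ge1$ and an exponent $\gamma>0$. Put
$$
Y_i=X(i\tau),\qquad n=\lfloor T/\tau\rfloor-J,\qquad h=n^{-\gamma},\qquad \delta=n^{-3/5}.
$$
Sums over $i$ run from $0$ to $n-1$, and $\hat\pi$ is the empirical distribution of $Y_0,\dots,Y_{n-1}$.

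The *cells* are the half-open cubes of the lattice $h\mathbb Z^d$ that meet the ball $\{|x|\le(\log n)^{3/4}\}$. Let $N$ be their number. A *step function* is a linear combination of indicators of cells. For a function $w$ and $1\le j\le J$, define the step function
$$
\hat C_jw=\sum_{A\text{ cell}}1_A\,\frac{n^{-1}\sum_i1_A(Y_i)\,w(Y_{i+j})}{\hat\pi(A)+\delta}. \tag{2.1}
$$
For $\lambda\in\mathbb C$ set
$$
\hat S_j=\hat C_j-\sum_{l=1}^{j-1}\hat S_l\hat C_{j-l},\qquad
\hat S(\lambda)=\sum_{j=1}^Je^{-\lambda j\tau}\hat S_j,\qquad
\hat Z_\lambda=(I-\hat S(\lambda))^{-1}\hat S(\lambda). \tag{2.2}
$$
The inverse acts on step functions, so it is the inverse of an $N\times N$ matrix.

A *domain* is an open disc or rectangle $\mathcal D\subset\mathbb C$ that is symmetric about the real axis. Define
$$
\hat{\mathsf E}=\frac{\tau}{2\pi \mathrm i}\oint_{\partial\mathcal D}\hat Z_\lambda\,d\lambda,\qquad
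\hat{\mathsf L}=\frac{\tau}{2\pi \mathrm i}\oint_{\partial\mathcal D}\lambda\hat Z_\lambda\,d\lambda . \tag{2.3}
$$
These operators estimate the spectral projection of $\mathcal L$ for the eigenvalues in $\mathcal D$, and the part of $\mathcal L$ on its range. Any statistic involving an inverse that does not exist is set to zero.

### 2.2. Estimation of the drift parameter

**Regime S (sparse data).** Here $\tau=\Delta$, $J$, $\gamma$ and $\mathcal D$ are fixed, and $T\to\infty$. For a bounded Borel function $\varphi:\mathbb R^d\to\mathbb R^{n_0\times d_0}$, put
$$
\hat\mu_S=\hat\pi(\varphi\,\hat{\mathsf E}B_0)^{-1}\,\hat\pi(\varphi\,\hat{\mathsf L}f). \tag{2.4}
$$

**Regime H (vanishing gap).** Here $\Delta\to0$ and $T\to\infty$ along an arbitrary sequence. Let $\tau$ be the smallest multiple of $\Delta$ with $\tau\ge1/\log\log T$, so that $\tau\to0$. Put
$$
r=\lceil\log\log\log(1/\tau)\rceil,\qquad\gamma=1/r,\qquad J=r^2 .
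$$
Fix $\omega\in(0,1)$, and let $\hat{\mathsf E}_k,\hat{\mathsf L}_k$ be given by (2.3) for the disc $\{|\lambda|<k+\omega\}$. Let $\varphi_1,\varphi_2,\dots$ enumerate the indicators of boxes with rational corners.

For $1\le k,l\le r$, let $\hat\psi_{kl}$ be the step function whose value on $A$ is $\hat\pi(\varphi_l\hat{\mathsf E}_k1_A)/(\hat\pi(A)+\delta)$, clipped to $[-\log n,\log n]$. Stacking vertically over $(k,l)$, form
$$
\hat\psi=(\hat\psi_{kl}),\qquad \hat G=\big(\hat\pi(\varphi_l\hat{\mathsf E}_kB_0)\big),\qquad \hat H=\big(\hat\pi(\varphi_l\hat{\mathsf L}_kf)\big).
$$
With $\eta_i=f(Y_{i+1})-f(Y_i)$, put
$$
\hat G'=\hat\pi(\hat\psi\otimes B_0),\qquad
\hat\Omega=\frac1{n\tau}\sum_i(\hat\psi\hat\psi^T)(Y_i)\otimes\eta_i\eta_i^T .
$$
The estimator is the regularized method-of-moments estimator
$$
\hat\mu_H=(\hat\Xi\hat G)^{-1}\hat\Xi\hat H,\qquad
\hat\Xi=\hat G'^{\,T}\big[\hat\Omega+(\hat G-\hat G')(\hat G-\hat G')^T+r^{-1}I\big]^{-1}. \tag{2.5}
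$$
Its tuning sequences depend only on $T$ and $\Delta$.

### 2.3. Assumptions

**Condition 2.1.** The functions $b$ and $\sigma$ are Borel, and for some $\kappa,q\ge1$,
$$
\kappa^{-1}I\le a(x)\le\kappa I,\qquad |b(x)|\le C\langle x\rangle^q,\qquad x\cdot b(x)\le C-c|x|^2 .
$$
The process $X$ is a time-homogeneous strong Markov process that solves (1.1) weakly from every starting point.

Weak uniqueness is not assumed. Lemma 4.1 shows that $X$ is geometrically ergodic, and that on $\mathbb B$ the operators $P_t$ are compact and norm continuous in $t>0$.

Throughout, $X(0)$ has law $\pi$. For a deterministic starting point, discard the observations before time $\sqrt T$. The rest of the path is then within $o(1)$ of a stationary path in total variation, so the limit laws below are unchanged.

Let $\mathfrak S$ be the set of $\lambda$ such that some nonzero $w\in\mathbb B$ satisfies $P_tw=e^{\lambda t}w$ for all $t$. We use the spectral theory of compact semigroups [4, Section V.3], applied on the closure of $\bigcup_{t>0}P_t\mathbb B$. Every right half-plane contains finitely many points of $\mathfrak S$. To each domain $\mathcal D$ corresponds a finite-rank projection $\mathsf E$ commuting with $(P_t)$, with the following properties.

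- On the range of $\mathsf E$, $P_t=e^{tL}$ for a linear map $L$ with spectrum $\mathfrak S\cap\mathcal D$.
- On the kernel of $\mathsf E$, the nonzero spectrum of $P_t$ is $e^{t(\mathfrak S\setminus\mathcal D)}$.

The formula $\mathsf E=e^{-L}\mathsf EP_1$ extends the projection to all of $\mathbb B$.

**Definition 2.2.** A domain $\mathcal D$ is *admissible* for $\tau$ if its closure lies in $\{|\operatorname{Im}\lambda|<\pi/\tau\}$, its boundary misses $\mathfrak S$, and $\overline{\mathcal D}+2\pi\mathrm ik/\tau$ misses $\mathfrak S$ for every integer $k\ne0$.

The last requirement excludes aliasing. From now on write
$$
P=P_\tau,\qquad u=e^{-\lambda\tau},\qquad R_\lambda=\tau(I-uP)^{-1},\qquad Z_\lambda=uP(I-uP)^{-1}=\tau^{-1}R_\lambda-I .
$$
With $g=B_0\mu$, write also
$$
g_\lambda=\lambda f-g,\qquad f_\lambda=R_\lambda g_\lambda,\qquad \varepsilon_j(w)=w(Y_j)-Pw(Y_{j-1}).
$$

**Condition 2.3 (completeness).** The finite-dimensional subspaces of $L^2(\pi)$ that are invariant under $(P_t^*)$ span a dense subspace.

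Elements of these subspaces are called generalized eigenfunctions of the adjoint.

## 3. Limit theorems for estimators

### 3.1. CLT for sparse data

**Theorem 3.1.** Assume Condition 2.1 and (1.2). There are $\gamma_0,J_0>0$, depending only on $d$ and $\kappa$, with the following property. In Regime S, suppose that $\gamma\le\gamma_0$, that $J\ge J_0/\gamma$, that $\mathcal D$ is admissible for $\Delta$, and that $\Gamma=\pi(\varphi\,\mathsf EB_0)$ is invertible. Then
$$
\sqrt T(\hat\mu_S-\mu)\Rightarrow\mathcal N_{n_0}\big(0,\ \Delta^{-1}\Gamma^{-1}\,\mathbb E[\zeta\zeta^T]\,\Gamma^{-T}\big),
$$
where $\zeta$ is the square-integrable random vector
$$
\zeta=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal D}u^J\,(R_\lambda^*\varphi)(Y_0)\,\varepsilon_J(f_\lambda)\,d\lambda . \tag{3.1}
$$

**Corollary 3.2.** Assume Condition 2.1, and take $\gamma,J,\mathcal D$ as in Theorem 3.1. Suppose that $\mathsf E$ has rank one, with real eigenvalue $\lambda_0$, and write $\mathsf Ew=\pi(v^*w)v$ with $v,v^*$ real. Let $\varphi,w$ be bounded real functions with $\pi(\varphi\mathsf Ew)\neq0$. Then $\hat\lambda=\hat\pi(\varphi\hat{\mathsf L}w)/\hat\pi(\varphi\hat{\mathsf E}w)$ satisfies
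$$
\sqrt T(\hat\lambda-\lambda_0)\Rightarrow\mathcal N_1\big(0,\ \Delta^{-1}e^{-2\lambda_0J\Delta}\,\mathbb E[v^*(Y_0)^2\varepsilon_J(v)^2]\big).
$$

### 3.2. CLT for a vanishing time gap

In the drift model, let $a_0$ be the upper left $d_0\times d_0$ block of $a$, and put
$$
M(t)=f(X(t))-f(X(0))-\int_0^tg(X(s))\,ds,\qquad \Sigma=\pi(B_0^Ta_0^{-1}B_0).
$$

**Theorem 3.3.** Consider the drift model under Conditions 2.1 and 2.3, and suppose that $\Sigma$ is invertible. For Lebesgue-almost every $\omega\in(0,1)$, and every sequence of designs with $\Delta\to0$ and $T\to\infty$,
$$
\sqrt T(\hat\mu_H-\mu)=\Sigma^{-1}\frac1{\sqrt T}\int_0^T(B_0^Ta_0^{-1})(X(t))\,dM(t)+o_{\mathbb P}(1)\ \Rightarrow\ \mathcal N_{n_0}(0,\Sigma^{-1}). \tag{3.2}
$$

One may therefore draw $\omega$ uniformly, once and independently of the data. By the ergodic theorem, (3.2) is also the expansion of
$$
\Big(\int_0^T (B_0^Ta_0^{-1}B_0)(X)\,dt\Big)^{-1}\int_0^T (B_0^Ta_0^{-1})(X)\,df(X),
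$$
which requires the continuous path and knowledge of $a_0$. For $d_0=d$ this is the continuous-path MLE, and $\Sigma^{-1}$ is the covariance that appears in [5] under $T\Delta\to0$.

### 3.3. Verification of the spectral assumptions

**Proposition 3.4.** Under Condition 2.1, Condition 2.3 holds in each of the following cases:

(a) $X$ is reversible;

(b) $a$ is constant and $b$ is affine;

(c) $a$ is constant and $b(x)=-aHx+\beta(x)$, with $H$ symmetric positive definite and $\beta$ bounded and Borel.

**Proposition 3.5.** Assume Conditions 2.1 and 2.3, and suppose that $\pi(B_0^TB_0)$ is invertible.

(i) There are a disc $\mathcal D$ and a bounded $\varphi$ such that $\Gamma$ is invertible and $\mathcal D$ is admissible for all sufficiently small $\Delta$.

(ii) If $X$ is reversible, then for every $\Delta>0$ one can take $\varphi=B_0^T/(1+|B_0|)$ and
$$\mathcal D=\{-\Lambda<\operatorname{Re}\lambda<1,\ |\operatorname{Im}\lambda|<1/\Delta\},$$
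for any sufficiently large $\Lambda$ with $-\Lambda\notin\mathfrak S$.

**Example 3.6.** Suppose that $b$ is linear in a drift parameter and $a$ is linear in a diffusion parameter, as for the two forms of $a$ considered in [5]. Take $f(x)=(x,xx^T)$. Then $\mathcal Lf=(b,\ xb^T+bx^T+a)$ is linear in the pair. Under its hypotheses, Theorem 3.1 thus gives a joint CLT for both parameters at a fixed gap.

**Remark 3.7.** The limits are taken for a fixed model. The sequence $r$ grows extremely slowly, so Theorem 3.3 describes what is asymptotically attainable and says little about moderate samples. We do not claim that the covariance in Theorem 3.1 is optimal. We do not know whether Condition 2.3 follows from Condition 2.1. Nonlinear parametrizations and unbounded diffusion matrices, which [5] allows, are not covered.

## 4. Auxiliary Results

Condition 2.1 is in force from now on.

### 4.1. Estimates on the semigroup

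We use the Krylov–Safonov estimates [16]. For their form for Markov diffusions with Borel coefficients, see [15, Section 4]. There are $C_0>1$ and $\alpha_0\in(0,1)$, depending only on $d$ and $\kappa$, such that the following holds. Suppose that $|b|\le1/\varrho$ on the ball $B(x,2\varrho)$, that $|y-x|\le\varrho$, and that $\varrho^2\le t\le s$. Then, for bounded Borel $w$,
$$
|P_tw(x)-P_sw(y)|\le C_0\Big(\frac{|x-y|+\sqrt{s-t}}{\varrho}\Big)^{\alpha_0}\|w\|_\infty, \tag{KS1}
$$
$$
P_tw(x)\le C_0\,P_{t+\varrho^2}w(y)\qquad\text{if }w\ge0. \tag{KS2}
$$

**Lemma 4.1.** The stationary distribution $\pi$ exists and is unique. It satisfies $\pi(e^{c|x|^2})<\infty$ and $\|P_tw-\pi(w)\|_V\le Ce^{-ct}\|w\|_V$. There are $\alpha\in(0,1)$ and $m_0>0$, depending only on $d$ and $\kappa$, such that for $0<t\le s$ in a bounded interval and $|x-y|\le1$,
$$
P_tV^p(x)\le CV^p(x)e^{-ct\langle x\rangle}\qquad(p=1,2), \tag{4.1}
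$$
$$
|P_tw(x)-P_sw(y)|\le Ct^{-C}(|x-y|+s-t)^\alpha\,V(x)\|w\|_V, \tag{4.2}
$$
$$
P_t(x,\cdot)\le t^{-m_0}e^{C\langle x\rangle^C}\pi\qquad(t\le1). \tag{4.3}
$$
A cube $A$ with center $x$ and side $h\le1$ satisfies
$$
\pi(A)\ge h^{2m_0}e^{-C\langle x\rangle^C}. \tag{4.4}
$$

*Proof.* We have $\mathcal L\langle x\rangle\le C-c\langle x\rangle$. Hence $v(s,x)=\exp(pe^{-c(t-s)}\langle x\rangle)$ satisfies $(\partial_s+\mathcal L)v\le Cv$ for $s\le t$. Itô's formula gives (4.1).

Chaining (KS2) gives $P_1(0,\cdot)\le C_RP_2(y,\cdot)$ for $|y|\le R$. With (4.1), Harris's theorem gives existence, uniqueness and geometric ergodicity. The Gaussian moment follows from $\mathcal Le^{c|x|^2}\le C-e^{c|x|^2}$ for small $c$.

Choose $R_0$ with $\pi(B(0,R_0))\ge1/2$. Put $\varrho_x=c\langle x\rangle^{-q}\le1$, with $c$ so small that $|b|\le1/\varrho_x$ on $B(0,|x|+R_0+2)$.

Apply (KS1) with $\varrho=\min(\sqrt t,\varrho_x)$. It bounds the total variation of $\nu=P_t(x,\cdot)-P_s(y,\cdot)$, the bound being trivial if $|x-y|>\varrho$. Now use $|\nu|(V)\le|\nu|(1)^{1/2}|\nu|(V^2)^{1/2}$ and (4.1). The factor $e^{-ct\langle x\rangle}$ absorbs powers of $\langle x\rangle$ at the cost of $t^{-C}$. This proves (4.2) with $\alpha=\alpha_0/4$.

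Let $w\ge0$. As long as $t\le\varrho_x^2$, (KS2) gives $P_tw(x)\le C_0P_{2t}w(x)$. After at most $1+\log_2(1/t)$ doublings we reach a time $t'\ge\varrho_x^2$. Then $k=\lceil(|x|+R_0)/\varrho_x\rceil$ further applications give
$$P_{t'}w(x)\le C_0^kP_{t'+k\varrho_x^2}w(y)\qquad\text{for every }|y|\le R_0.$$
Integrating in $y$ against $\pi$ proves (4.3).

Finally, Doob's inequality gives $P_t(x,A)\ge1/2$ for $t=ch^2\langle x\rangle^{-q}$. Hence (4.3) implies (4.4). ∎

By (4.1) and (4.2), $P_t$ is a norm limit of the finite-rank operators $w\mapsto\sum_A1_AP_tw(x_A)$, where small cubes $A$ with centers $x_A$ cover a large ball. This is the compactness used in Section 2.3.

The stationary process is geometrically mixing. For $\xi=\xi(Y_0,\dots,Y_J)$, let $\mathbb G_n[\xi]$ be the average of its first $n$ shifts minus its mean. Davydov's covariance inequality [3] gives
$$
\|\mathbb G_n[\xi]\|_2\le C_p\big((J+1/\tau)/n\big)^{1/2}\|\xi\|_p,\qquad p>2. \tag{4.5}
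$$

**Lemma 4.2.** Let $\mathcal D$ be admissible for $\tau$. Then $\frac1{2\pi\mathrm i}\oint R_\lambda\,d\lambda=\mathsf E$. If $f,g\in\mathbb B$ satisfy
$$
L\mathsf Ef=\mathsf Eg, \tag{4.6}
$$
then $f_\lambda$ extends holomorphically to a neighborhood of $\overline{\mathcal D}$. Relation (1.2) implies (4.6).

*Proof.* On $\ker\mathsf E$, admissibility makes $R_\lambda$ holomorphic near $\overline{\mathcal D}$. On the range of $\mathsf E$,
$$R_\lambda=\vartheta(\tau(\lambda-L))(\lambda-L)^{-1},\qquad \vartheta(z)=\frac z{1-e^{-z}}.$$
The function $\vartheta$ is holomorphic for $|\operatorname{Im}z|<2\pi$, and $\vartheta(0)=1$. This gives the first claim. Under (4.6) it also gives $\mathsf Ef_\lambda=\vartheta(\tau(\lambda-L))\mathsf Ef$, which is holomorphic.

For the last claim, apply $\mathsf E$ to Dynkin's formula $P_{1+t}f-P_1f=\int_1^{1+t}P_sg\,ds$ and differentiate at $t=0$. ∎

**Conventions.** We treat both regimes together, with
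$$\gamma_0=\min\{1/(500d),\,1/(8m_0)\},\qquad J_0=2/\alpha.$$
In Regime S we assume that $\gamma\le\gamma_0$, that $\gamma J\ge J_0$ and that $\mathcal D$ is admissible. In Regime H the two inequalities hold eventually, and we take $\omega$ as in Lemma A.1. Test functions $\varphi$ are scalar with $|\varphi|\le1$. All estimates hold far enough along the sequence, uniformly over the domains and test functions in use and over $\lambda\in\partial\mathcal D$.

The letter $K$ denotes any deterministic quantity that is bounded in Regime S and is at most $\tau^{-o(1)}$ in Regime H. Examples in Regime H are $C^J$, $|u|^J$ and $\exp\exp(Cr^C)$.

The symbol $\epsilon_n$ denotes any deterministic quantity that is $O(e^{-(\log n)^c})$ for some $c>0$. Since $1/\tau\le\log\log T$, this class is stable under positive powers and under multiplication by $K$, $1/\tau$ and $\log n$.

Note also that $N\le n^{1/400}$, and that $V\le n^{o(1)}$ on the cells.

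**Lemma 4.3.** The domains in use are admissible for $\tau$, and for every $p<\infty$,
$$
\|R_\lambda\|_V+\|R_\lambda^*\varphi\|_p\le K .
$$

*Proof.* Let $\Lambda=1+\sup_{\mathcal D}|\lambda|$, $m=\lceil1/\tau\rceil$, $s=m\tau$ and $F=\tau\sum_{j<m}u^jP^j$. In Regime S, admissibility and the bound on $\|R_\lambda\|_V$ are immediate.

Consider Regime H. Suppose that $\lambda'\in\mathfrak S$, $\operatorname{Re}\lambda'\ge-\Lambda$ and $t=\pi/|\operatorname{Im}\lambda'|\le1$. Then $e^{\lambda't}<0$, so (4.2) gives
$$e^{-\Lambda}\le|e^{\lambda'(1+t)}-e^{\lambda'}|\le Ct^\alpha.$$
Thus $|\operatorname{Im}\lambda'|\le K$, which proves admissibility. Also $\|e^{-\lambda s}P_s-e^{-\lambda}P_1\|_V\le K\tau^\alpha$. By Lemma A.1, $R_\lambda=F(I-e^{-\lambda s}P_s)^{-1}$ has norm at most $K$.

In either regime, split $P_s=T_1+T_2$ with $T_1=1_{\{|x|\le\varrho\}}P_s$. By (4.3) and (4.1),
$$\|T_1w\|_\infty\le e^{C\varrho^C}\|w\|_1,\qquad\|T_2\|_V\le Ce^{-c\varrho}.$$
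Choose $\varrho=C_p\Lambda$ so that $\|T_2\|_V\le1$ and $|u|^m\|T_2\|_V^{1/p}\le1/2$. Iterating $R_\lambda=F+u^mR_\lambda P_s$ gives
$$
R_\lambda=\sum_{k\ge0}(F+u^mR_\lambda T_1)(u^mT_2)^k .
$$
The first factor has norm at most $K$ on $L^1(\pi)$. Let $p'$ be conjugate to $p$. Since $T_2$ is a positive kernel dominated by $P_s$, Hölder's inequality gives
$$
\|T_2^kw\|_1\le\|w\|_{p'}\,\pi(T_2^k1)^{1/p}\le C\|T_2\|_V^{k/p}\|w\|_{p'} .
$$
Hence $\|R_\lambda w\|_1\le K\|w\|_{p'}$, and duality completes the proof. ∎

### 4.2. Discretization and sampling errors

Put $\rho_A=\pi(A)+\delta$ and $\hat\rho_A=\hat\pi(A)+\delta$. Define
$$
\Pi w=\sum_A1_A\frac{\pi(1_Aw)}{\rho_A},\qquad Q=I-\Pi,\qquad C_j=\Pi P^j,\qquad S_j=\Pi P(QP)^{j-1}.
$$
The operator $\Pi$ is symmetric, is a contraction on every $L^p(\pi)$, and is uniformly bounded on $\mathbb B$.

Insert $I=\Pi+Q$ between the factors of $P^j$ and sort the terms by the leftmost inserted $\Pi$. This gives $S_j=C_j-\sum_{l<j}S_lC_{j-l}$. Thus $S_j$ is the population version of $\hat S_j$.

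**Lemma 4.4.** We have $\Pi\to I$ strongly on $L^p(\pi)$ for $p<\infty$. Moreover,
$$
\|QP\|_V\le\epsilon_n,\qquad\|(QP)^Jw\|_{21/20}\le n^{-0.54}\|w\|_V . \tag{4.7}
$$

*Proof.* Let $\chi=Q1$. It equals $\delta/\rho_A$ on a cell $A$ and $1$ off the cells. By the Gaussian moment, $\pi(\chi)\le N\delta+1/n\to0$. Strong convergence follows for continuous compactly supported functions, and then by density.

On a cell, $QPw=(1-\chi)(Pw-\pi(Pw\mid A))+\chi Pw$. Thus (4.1) and (4.2) give, everywhere,
$$
|QPw|\le C\big(\tau^{-C}h^\alpha+\chi e^{-c\tau\langle x\rangle}\big)V\|w\|_V . \tag{4.8}
$$
For small $c_1>0$, (4.4) gives $\pi(A)\ge n^{-1/3}$ for cells meeting $\{\langle x\rangle\le(\log n)^{c_1}\}$. On that set $\chi\le n^{-1/4}$. Off that set $e^{-c\tau\langle x\rangle}\le\epsilon_n$. This proves the first bound.

Let $O=\{\chi\le h\}$. Then $\pi(O^c)\le\pi(\chi)/h\le n^{-0.58}$, and (4.8) gives $\|1_OQP\|_V\le h^{\alpha/2}$. Write
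$$
(QP)^J=(1_OQP)^J+\sum_{l=0}^{J-1}(QP)^l\,1_{O^c}QP\,(1_OQP)^{J-1-l}.
$$
The first term has norm at most $n^{-\alpha\gamma J/2}\le n^{-1}$. For the other terms, $QP$ has norm at most $2$ on $L^{21/20}(\pi)$. Since $V$ has all moments,
$$\|1_{O^c}V\|_{21/20}\le C\pi(O^c)^{0.95}\le Cn^{-0.551}.$$
This proves the second bound. ∎

Call a function *listed* if it is one of the test functions in use, or an entry of $f$, $g$ or $B_0$. Write $w_A$ for the value of a step function $w$ on $A$.

**Lemma 4.5.** There are events $\mathcal E_n$ with $\mathbb P(\mathcal E_n)\to1$ on which the following hold.

(i) $|\hat\rho_A/\rho_A-1|\le n^{-0.19}$ for every cell.

(ii) $|(\hat\pi-\pi)(\varphi w)|\le n^{-0.49}\|w\|_\infty$ for every step function $w$.

(iii) If $w$ is listed, or is a step function with $|w|\le1$, then for $1\le j\le J$,
$$
\|(\hat C_j-C_j)w\|_\infty+\|(\hat S_j-S_j)w\|_\infty\le n^{-0.19+o(1)},\qquad
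\sum_A\rho_A\big|((\hat C_j-C_j)w)_A\big|\le n^{-0.49+o(1)} .
$$

*Proof.* Let $\mathcal E_n$ be the event that
$$
|\mathbb G_n[1_A(Y_0)w(Y_j)]|\le n^{0.01}N^{-2}(\rho_A/n)^{1/2}
$$
for all cells $A$, all $0\le j\le J$, and all $w$ that are listed or are indicators of cells.

Apply (4.5) with $p$ close to $2$, and Hölder's inequality. For every $\theta>0$, the second moment of the left side is at most $C_\theta n^\theta\rho_A/n$. There are at most $KN^2$ inequalities, so Chebyshev's inequality gives
$$\mathbb P(\mathcal E_n^c)\le C_\theta KN^6n^{\theta-0.02}\to0$$
for small $\theta$.

Parts (i) and (ii) follow from $\rho_A\ge n^{-3/5}$ and summation over cells. The bounds on $\hat C_j-C_j$ follow in the same way from the identity
$$
\hat\rho_A\,((\hat C_j-C_j)w)_A=\mathbb G_n\big[1_A(Y_0)\{w(Y_j)-C_jw(Y_0)\}\big]. \tag{4.9}
$$
Finally, $\hat S_j$ is a signed sum of $2^{j-1}$ products of the $\hat C_l$, and $\|C_l\|_V\le C$. Telescoping each product in the norm $\|\cdot\|_V$ costs a factor $C^J\le K$. ∎

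### 4.3. The stochastic expansion

**Proposition 4.6.** On $\mathcal E_n$ the inverses in (2.2) exist on $\partial\mathcal D$. If $w$ is listed, or is a step function with $|w|\le1$, then on $\mathcal E_n$
$$
|\hat\pi(\varphi\hat{\mathsf E}w)-\pi(\varphi\mathsf Ew)|\le\epsilon_n . \tag{4.10}
$$
If $f,g$ satisfy (4.6), then
$$
\hat\pi\big(\varphi(\hat{\mathsf L}f-\hat{\mathsf E}g)\big)=\tau^{-1}\mathbb G_n[\zeta^\Pi]+\mathsf r_n,\qquad\|\mathsf r_n1_{\mathcal E_n}\|_2\le\epsilon_nn^{-1/2}. \tag{4.11}
$$
Here $\zeta^\Pi$ is defined by (3.1) with $\Pi R_\lambda^*\varphi$ in place of $R_\lambda^*\varphi$.

*Proof.* Work on $\mathcal E_n$. Abbreviate $Z=Z_\lambda$, $\hat S=\hat S(\lambda)$ and $S=\sum_{j\le J}u^jS_j$.

*Step 1: an exact identity.* We have $Z=(I+Z\Pi)uP+Z(uQP)$. Iterating $J$ times and multiplying on the left by $\Pi$ gives
$$
\Pi Z=(I+\Pi Z)S+\Pi Z(uQP)^J .
$$
Consequently, whenever $y=S(w+y)+e$, applying $I+\Pi Z$ to both sides gives
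$$
y=\Pi Zw+(I+\Pi Z)e-\Pi Z(uQP)^J(w+y). \tag{4.12}
$$
By Lemmas 4.3 and 4.4, the operators $\Pi Z(uQP)^J$ and $QZ$ have norm at most $\epsilon_n$ on $\mathbb B$.

Take $w=0$ in (4.12). It shows that $I-S$ is injective, and hence invertible, on step functions, with inverse of norm at most $K/\tau$. By Lemma 4.5 the same holds for $I-\hat S$.

Let $y=(I-S)^{-1}Sw$ and $\hat y=\hat Z_\lambda w$. Taking $e=0$ in (4.12) gives
$$
\|y-Zw\|_V\le\epsilon_n\|w\|_V . \tag{4.13}
$$
Also $\hat y-y=(I-\hat S)^{-1}(\hat S-S)(w+y)$. For $w$ as in (4.10), and for $w=g_\lambda$, Lemma 4.5 therefore gives
$$
\|\hat y-y\|_\infty\le n^{-0.19+o(1)} . \tag{4.14}
$$
Integrating over $\partial\mathcal D$ gives $\|\hat{\mathsf E}w-\mathsf Ew\|_V\le\epsilon_n$. With Lemma 4.5(ii), this proves (4.10).

*Step 2: the bias.* From now on $w=g_\lambda$, so $y$ is deterministic. Let $\Psi=\varphi+Z^*\Pi\varphi$. By Lemma 4.3, $\|\Psi\|_p\le K/\tau$ for each $p$.

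Apply (4.12) to $\hat y$, with $e=(\hat S-S)(g_\lambda+\hat y)$, and pair with $\varphi$. Bound the last term by (4.7) and $\|Z^*\Pi\varphi\|_{21}\le K/\tau$. We obtain
$$
\pi(\varphi\hat y)=\pi(\varphi\Pi Zg_\lambda)+\pi\big(\Psi(\hat S-S)(g_\lambda+\hat y)\big)+O(n^{-0.53}). \tag{4.15}
$$
The first term on the right has zero contour integral, because $Zg_\lambda=\tau^{-1}f_\lambda-g_\lambda$ is holomorphic.

*Step 3: linearization.* Put $U_0=\hat U_0=I$, and $U_l=-S_l$, $\hat U_l=-\hat S_l$ for $l\ge1$. The recursion says that $\sum_lz^lU_l$ is the inverse of $I+\sum_jz^jC_j$ modulo $z^{J+1}$, and likewise with hats. The resolvent identity gives
$$
\hat S-S=\sum u^{l+k+m}\,U_l(\hat C_k-C_k)\hat U_m .
$$
Here and below the sum is over $l,m\ge0$ and $k\ge1$ with $l+k+m\le J$.

Define the deterministic functions $\Psi_l=\Pi U_l^*\Psi$ and $w_m=U_m(g_\lambda+y)$. Hölder's inequality gives $\|\Pi v\|_\infty\le\delta^{-1/p}\|v\|_p$, so $\|\Psi_l\|_\infty\le n^{0.01}$. For a step function $v$,
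$$\pi(\Psi U_lv)=\sum_A\rho_A(\Psi_l)_Av_A.$$

By (4.14) and Lemma 4.5, $\hat U_m(g_\lambda+\hat y)-w_m$ is a step function bounded by $n^{-0.19+o(1)}$. We may therefore replace $\hat U_m(g_\lambda+\hat y)$ by $w_m$, and then $\rho_A$ by $\hat\rho_A$. By Lemma 4.5, each replacement costs at most $n^{0.01-0.49-0.19+o(1)}$.

By (4.9), the second term of (4.15) now equals $\mathbb G_n[\xi_\lambda]+O(n^{-0.6})$, where
$$
\xi_\lambda=\sum u^{l+k+m}\,\Psi_l(Y_0)\{w_m(Y_k)-\Pi P^kw_m(Y_0)\}.
$$

*Step 4: telescoping.* Put $\bar w=\tau^{-1}f_\lambda$ and $\bar\Psi=\tau^{-1}R_\lambda^*\varphi$. By (4.7) and (4.13), up to errors $\epsilon_n$ in $\mathbb B$,
$$
w_0\approx\bar w,\qquad w_1\approx-P\bar w,\qquad w_m\approx0\ \ (m\ge2),\qquad\Pi P^k\approx P^k .
$$
For the left factors, use the bound $\|U^*v\|_1\le C\|U\|_V\|v\|_2$ with $U=QZ$, $U=QP$ and $U=S_l$ for $l\ge2$. All the functions concerned have $L^{16}$ norm at most $K/\tau$. By interpolation, up to errors $\epsilon_n$ in $L^8(\pi)$,
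$$
\Psi_0\approx\Pi\bar\Psi,\qquad\Psi_1\approx-\Pi P^*\bar\Psi,\qquad\Psi_l\approx0\ \ (l\ge2).
$$

After these replacements, the braces with $k+m=j$ add up to $\varepsilon_j(\bar w)$. Since $(I-uP^*)\bar\Psi=\varphi$, we obtain, up to an error $\epsilon_n$ in $L^4(\mathbb P)$,
$$
\xi_\lambda\approx u^J\,\Pi\bar\Psi(Y_0)\,\varepsilon_J(\bar w)+\sum_{j=1}^{J-1}u^j\,\Pi\varphi(Y_0)\,\varepsilon_j(\bar w).
$$
The last sum is holomorphic in $\lambda$ by Lemma 4.2. Hence
$$\Big\|\frac\tau{2\pi\mathrm i}\oint\xi_\lambda\, d\lambda-\tau^{-1}\zeta^\Pi\Big\|_4\le\epsilon_n.$$
By (4.5), this proves (4.11) with $\pi$ in place of $\hat\pi$.

*Step 5: the outer average.* The function $D_0=\frac\tau{2\pi\mathrm i}\oint y\,d\lambda$ is deterministic. By (4.13) and holomorphy of $Zg_\lambda$, we have $\|D_0\|_V\le\epsilon_n$. By (4.14) and Lemma 4.5(ii),
$$
(\hat\pi-\pi)\big(\varphi(\hat{\mathsf L}f-\hat{\mathsf E}g)\big)=\mathbb G_n[(\varphi D_0)(Y_0)]+O(n^{-0.6}).
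$$
Another use of (4.5) completes the proof. ∎

The shifts of $\zeta^\Pi$ are martingale differences. We next identify them for small $\tau$.

**Lemma 4.7.** In the drift model and Regime H, put $M_j=M(j\tau)-M((j-1)\tau)$. Then
$$
\big\|\zeta^\Pi-(\Pi\mathsf E^*\varphi)(Y_0)\,M_J\big\|_2\le\tau^{1/2+c}.
$$

*Proof.* Let $\bar g_\lambda=\tau^{-1}\int_0^\tau e^{-\lambda s}P_sg_\lambda\,ds$. Dynkin's formula gives $(I-uP)f=\tau\bar g_\lambda$. Therefore
$$v:=f_\lambda-f=R_\lambda(g_\lambda-\bar g_\lambda).$$
For $t=m\tau\le1$, write $R_\lambda=\tau\sum_{j<m}u^jP^j+u^mR_\lambda P_t$. By (4.2), $\|v\|_V\le K(t+t^{-C}\tau^\alpha)$. Taking $t$ of the order of a small power of $\tau$ gives $\|v\|_V\le\tau^c$.

Moreover, $(I-P)v=\tau(g_\lambda-\bar g_\lambda)+(u-1)Pv$ has norm at most $K\tau$. Thus
$$
\|\varepsilon_J(v)\|_2^2=\|v\|_2^2-\|Pv\|_2^2\le2\|v\|_2\|v-Pv\|_2\le K\tau^{1+c}.
$$
Interpolating with $\|\varepsilon_J(v)\|_4\le C$ gives $\|\varepsilon_J(v)\|_p\le\tau^{1/2+c}$ for some $p>2$ and a smaller $c$.

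We also have $\|\varepsilon_J(f)-M_J\|_p\le C\tau$, $\|M_J\|_p\le C\sqrt\tau$ and $|u^J-1|\le K\tau$. By Hölder's inequality and Lemma 4.3, we may replace $u^J\varepsilon_J(f_\lambda)$ by $M_J$ in the definition of $\zeta^\Pi$. Lemma 4.2 evaluates the remaining integral. ∎

**Lemma 4.8.** Let $\psi$ be a generalized eigenfunction of the adjoint. For every sufficiently large disc centered at $0$ whose boundary misses $\mathfrak S$, $\psi$ is a finite linear combination of the functions $\mathsf E^*\varphi_l$.

*Proof.* Such a disc is admissible for small $\tau$. So $\mathsf E^*\varphi_l\in L^2(\pi)$ by Lemmas 4.2 and 4.3.

There is a polynomial $\mathsf p$ with $\mathsf p(0)\ne0$ and $\mathsf p(P_1^*)\psi=0$. For a large disc, the spectral radius of $P_1$ on $\ker\mathsf E$ is so small that $\mathsf p(P_1)$ is invertible there. Hence $\pi(\psi w)=\pi(\psi\mathsf Ew)$ for all $w\in\mathbb B$.

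The range of $\mathsf E$ consists of continuous functions, and $\pi$ has full support. The functionals $\pi(\varphi_l\,\cdot)$ therefore separate its points and span its dual. So $\pi(\psi\mathsf Ew)=\sum_lc_l\pi(\varphi_l\mathsf Ew)$ with finitely many nonzero $c_l$. ∎

## 5. Proofs of the central limit theorems

**Proof of Theorem 3.1.** By (4.10), $\hat\pi(\varphi\hat{\mathsf E}B_0)\to\Gamma$ in probability. When this matrix is invertible,
$$
\hat\mu_S-\mu=\hat\pi(\varphi\hat{\mathsf E}B_0)^{-1}\hat\pi\big(\varphi(\hat{\mathsf L}f-\hat{\mathsf E}g)\big).
$$
Apply (4.11) entrywise. Strong convergence of $\Pi$ on $L^4(\pi)$, and dominated convergence along $\partial\mathcal D$, give $\|\zeta^\Pi-\zeta\|_2\to0$. The shifts of $\zeta^\Pi-\zeta$ are martingale differences, so
$$
\sqrt T(\hat\mu_S-\mu)=\Gamma^{-1}\Delta^{-1/2}\sqrt n\,\mathbb G_n[\zeta]+o_{\mathbb P}(1).
$$
The CLT for stationary ergodic martingale differences completes the proof. ∎

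**Proof of Corollary 3.2.** The pair $f=w$, $g=\lambda_0w$ satisfies (4.6). This was the only consequence of (1.2) used in the preceding proof, which therefore applies with $B_0=w$ and $\mu=\lambda_0$.

The only singularity of $R_\lambda$ in $\mathcal D$ is a simple pole at $\lambda_0$ with residue $\mathsf E$. Hence $f_{\lambda_0}=\mathsf Ew$. The residue theorem gives
$$\zeta=\pi(\varphi\mathsf Ew)\,e^{-\lambda_0J\Delta}\,v^*(Y_0)\,\varepsilon_J(v),$$
and $\Gamma=\pi(\varphi\mathsf Ew)$. ∎

**Proof of Theorem 3.3.** Let $\psi$ be the vector of the real functions $\psi_{kl}=\mathsf E_k^*\varphi_l$, $k,l\le r$. By Lemmas 4.2 and 4.3, $\|\psi\|_p\le K$ for each $p$.

Apply Proposition 4.6 and Lemma 4.7 to these $r^2\le K$ statistics. By orthogonality of martingale differences,
$$
\sqrt T(\hat H-\hat G\mu)=\frac1{\sqrt T}\sum_i\Pi\psi(Y_i)\otimes M_{i+J}+O_{\mathbb P}(\tau^c). \tag{5.1}
$$
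The leading term is $O_{\mathbb P}(K)$.

*The estimated weights.* Take the supremum in (4.10) over step functions with $|w|\le1$. This gives
$$
\sum_A|\hat\pi(\varphi_l\hat{\mathsf E}_k1_A)-\pi(\psi_{kl}1_A)|\le\epsilon_n .
$$
By Lemma 4.5(i), the unclipped version of $\hat\psi_{kl}$ is therefore within $\epsilon_n$ of $\Pi\psi_{kl}$ in $L^1(\hat\pi)$. After clipping,
$$
\hat\pi\big(|\hat\psi_{kl}-\Pi\psi_{kl}|^4\big)\le C(\log n)^3\epsilon_n+C(\log n)^{-4}\hat\pi\big(|\Pi\psi_{kl}|^8\big).
$$
Thus $\|\hat\psi-\Pi\psi\|_{L^4(\hat\pi)}=O_{\mathbb P}(K/\log n)$.

Let $\bar a=\tau^{-1}\int_0^\tau P_sa_0\,ds$. Then $\kappa^{-1}I\le\bar a\le\kappa I$, and $\bar a\to a_0$ in $L^2(\pi)$. Also
$$\|\eta_0\|_p\le C_p\sqrt\tau,\qquad \big\|\mathbb E[\eta_0\eta_0^T\mid Y_0]-\tau\bar a(Y_0)\big\|_2\le C\tau^{3/2}.$$
By Hölder's inequality, (4.5) and (4.10), the matrices $\hat G,\hat G',\hat\Omega$ differ by $O_{\mathbb P}(K\sqrt\tau)$ from
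$$
G=\pi(\psi\otimes B_0),\qquad G'=\pi(\Pi\psi\otimes B_0),\qquad\Omega=\pi\big((\Pi\psi)(\Pi\psi)^T\otimes\bar a\big).
$$
Define the deterministic matrix $\Xi$ from these by (2.5). The inverses in $\Xi$ and $\hat\Xi$ have operator norm at most $r$, so
$$
|\Xi|\le K,\qquad\hat\Xi-\Xi=O_{\mathbb P}(K\sqrt\tau). \tag{5.2}
$$

*The limiting instrument.* For a matrix $\Xi'$ of the same size as $\Xi$, put $\phi_{\Xi'}=\Xi'(\Pi\psi\otimes I_{d_0})$. Expanding the squares shows that $\Xi$ minimizes
$$
\mathcal F(\Xi')=\big\|(\phi_{\Xi'}-B_0^T\bar a^{-1})\bar a^{1/2}\big\|_2^2+|\Xi'(G-G')|^2+r^{-1}|\Xi'|^2 .
$$

Let $\phi=B_0^Ta_0^{-1}$ and $\theta>0$. By Condition 2.3 and Lemma 4.8, some fixed finite combination of the $\psi_{kl}$, with matrix coefficients, is within $\theta$ of $\phi$ in $L^2(\pi)$. Use these coefficients, padded with zeros, as $\Xi'$. Since $\Pi\to I$ strongly, $B_0^T\bar a^{-1}\to\phi$ in $L^2(\pi)$ and $r\to\infty$, we get $\limsup\mathcal F(\Xi')\le\kappa\theta^2$.

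Hence $\mathcal F(\Xi)\to0$. It follows that
$$
\|\phi_\Xi-\phi\|_2\to0,\qquad \Xi G=\pi(\phi_\Xi B_0)+\Xi(G-G')\to\Sigma . \tag{5.3}
$$

*Conclusion.* By (5.1)–(5.3),
$$
\sqrt T(\hat\mu_H-\mu)=(\Sigma^{-1}+o_{\mathbb P}(1))\frac1{\sqrt T}\sum_i\phi_\Xi(Y_i)M_{i+J}+o_{\mathbb P}(1).
$$
The bracket of $M$ has the bounded density $a_0(X)$. By the Itô isometry, the $L^2$ distance between the normalized sum and $T^{-1/2}\int_0^T\phi(X)\,dM$ is at most
$$
C\|\phi_\Xi-\phi\|_2+C\sup_{s\le J\tau}\|\phi(X(s))-\phi(X(0))\|_2+C\sqrt{J\tau/T}.
$$
This tends to zero, because $J\tau\to0$ and $(P_t)$ is strongly continuous on $L^2(\pi)$. The expansion in (3.2) follows. The ergodic theorem and the martingale CLT give its limit law. ∎

**Proof of Proposition 3.4.** (a) By symmetry, $\mathfrak S\subset(-\infty,0]$ and $L$ is diagonalizable. Suppose that $-\Lambda\notin\mathfrak S$ and $\mathfrak S\cap\mathcal D=\mathfrak S\cap(-\Lambda,0]$.

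For $w\in\mathbb B$, the function $\mathsf Ew$ is a sum of eigenfunctions with eigenvalues above $-\Lambda$, while $\|P_t(w-\mathsf Ew)\|_2=O(e^{-\Lambda t})$. By the spectral theorem, $\mathsf Ew$ is the orthogonal spectral projection of $w$ for $(-\Lambda,0]$. Therefore
$$
\mathsf Ew\to w\quad\text{in }L^2(\pi)\text{ as }\Lambda\to\infty. \tag{5.4}
$$
This implies Condition 2.3.

(b) The stationary process is Gaussian. So $P_t^*$ preserves the polynomials of degree at most $k$, for each $k$. Polynomials are dense in $L^2(\pi)$.

(c) After a linear change of variables, $a=I$. By Lemma A.2, $\pi$ is equivalent to Lebesgue measure and dominates a positive multiple of $\nu=e^{-2\Phi}dx$, where $2\Phi=x^THx+C\langle x\rangle$. Write
$$\mathcal L=\mathcal L_0+\beta'\cdot\nabla,\qquad \mathcal L_0=\tfrac12\nabla^2-\nabla\Phi\cdot\nabla,$$
where $\nabla^2$ is the Laplacian and $\beta'$ is bounded.

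On $L^2(\nu)$, the operator $\mathcal L_0$ is self-adjoint with core $C_c^\infty$. The operator $-2\mathcal L_0$ is unitarily equivalent to a Schrödinger operator with potential $|\nabla\Phi|^2-\nabla^2\Phi\ge c|x|^2-C$. So $(1-\mathcal L_0)^{-1}$ belongs to a Schatten class. Since $\nabla(1-\mathcal L_0)^{-1/2}$ is bounded, $\beta'\cdot\nabla(1-\mathcal L_0)^{-1}$ is compact.

Keldysh's theorem [8, Chapter V, §§8 and 10] applies to a relatively compact perturbation of a self-adjoint operator with resolvent in a Schatten class. It states that the generalized eigenvectors of the perturbed operator, and those of its adjoint, are complete. This therefore holds for $\mathcal L$ on $L^2(\nu)$.

Girsanov's theorem and Hölder's inequality give $|P_tw|\le e^{Ct}(e^{t\mathcal L_0}|w|^{3/2})^{2/3}$. Thus $(P_t)$ is a strongly continuous semigroup on $L^2(\nu)$. Its generator agrees with $\mathcal L$ on the core $C_c^\infty$, and so equals $\mathcal L$.

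The inclusion $L^2(\pi)\to L^2(\nu)$ is bounded and injective, and it intertwines the two semigroups. Its adjoint has dense range and maps generalized eigenfunctions of one adjoint semigroup to those of the other. This proves Condition 2.3. ∎

**Proof of Proposition 3.5.** (i) By Lemma 4.8, $B_0^T$ can be approximated in $L^2(\pi)$ by $\mathsf E^*\varphi$, with one large disc and a bounded $\varphi$. Then $\Gamma$ is close to $\pi(B_0^TB_0)$. The disc is admissible for small $\Delta$, because each right half-plane contains finitely many points of $\mathfrak S$.

(ii) The rectangle is admissible because $\mathfrak S$ is real. By (5.4), $\Gamma\to\pi\big(B_0^TB_0/(1+|B_0|)\big)$, which is positive definite. ∎

## Appendix A

**Lemma A.1.** For almost every $\omega\in(0,1)$ there is a constant $C$ such that
$$
\sup_{|\lambda|=k+\omega}\|(I-e^{-\lambda}P_1)^{-1}\|_V\le\exp(e^{Ck})\qquad\text{for all integers }k\ge1 .
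$$

*Proof.* Fix $\lambda_*>0$ with $e^{-\lambda_*}(\|P_1\|_V+1)\le1/4$, and put $\varrho=k+1+\lambda_*$. By (4.1) and (4.2), we can write $P_1=F+F'$ with
$$\|F'\|_V\le\tfrac12e^{-2e\varrho},\qquad Fw=\sum_A1_AP_1w(x_A).$$
The sum is over at most $e^{Ck}$ disjoint cubes in a ball of radius $Ck$.

For $|\lambda-\lambda_*|\le2e\varrho$,
$$
I-e^{-\lambda}P_1=(I-F_\lambda)(I-e^{-\lambda}F'),\qquad F_\lambda=e^{-\lambda}F(I-e^{-\lambda}F')^{-1}.
$$
Let $D(\lambda)$ be the determinant of $I-F_\lambda$ on the span of the indicators of these cubes. The size and the entries of this matrix are at most $e^{Ck}$. Hence $|D|\le\exp(e^{Ck})$, and Cramer's rule gives
$$
\|(I-e^{-\lambda}P_1)^{-1}\|_V\le\exp(e^{Ck})\big(1+|D(\lambda)|^{-1}\big).
$$
Since $\|F_{\lambda_*}\|_V\le1/2$, we also have $|D(\lambda_*)|\ge\exp(-e^{Ck})$.

Cartan's minimum modulus theorem [17, Lecture 11] states the following. Let a function be holomorphic on $|z|\le2e\varrho$, of modulus one at $0$, and bounded by $M_*$. Then the logarithm of its modulus is at least $-\log(15e^3/\theta)\log M_*$ on $|z|\le\varrho$, outside discs whose radii sum to at most $\theta\varrho$.

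Apply this to $D(\lambda_*+z)/D(\lambda_*)$ with $\theta\varrho=k^{-2}$. The required bound for $k$ holds for all $\omega$ outside a set of measure at most $2k^{-2}$. By the Borel–Cantelli lemma, almost every $\omega$ is exceptional for only finitely many $k$. For those $k$ the supremum is still finite unless $\omega$ lies in a countable set, because $P_1$ is compact. ∎

**Lemma A.2.** Let $a=I$ and $b(x)=-Hx+\beta(x)$, with $H$ symmetric positive definite and $\beta$ bounded. Then $\pi$ has a density that is at least $c\exp(-y^THy-C\langle y\rangle)$ almost everywhere.

*Proof.* Let $p_t^0(x,y)$ be the transition density for $\beta=0$. Its covariance is $\Theta_t=(2H)^{-1}(I-e^{-2tH})$. By Girsanov's theorem, $P_t(x,\cdot)$ has the density
$$
p_t(x,y)=p_t^0(x,y)\,\mathbb E^{x\to y}\exp\Big(\int_0^t\beta(X)\cdot dW-\frac12\int_0^t|\beta(X)|^2ds\Big),
$$
where the expectation refers to the Ornstein–Uhlenbeck bridge.

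Under the bridge law, $W$ has drift $\nabla_x\log p^0_{t-s}(X(s),y)$. This vector is Gaussian, with mean and covariance
$$e^{-(t-s)H}\Theta_t^{-1}(y-e^{-tH}x),\qquad e^{-2(t-s)H}(\Theta_{t-s}^{-1}-\Theta_t^{-1})\le \frac{C}{t-s}I.$$
For $|x|\le1$ and $t\ge1$, the time integral of its expected length is at most $C(\langle y\rangle+\sqrt t)$. Jensen's inequality gives $p_t(x,y)\ge p_t^0(x,y)e^{-C(t+\langle y\rangle)}$.

Take $t=\lceil\langle y\rangle\rceil$, for which $p_t^0(x,y)\ge ce^{-y^THy}$. Integrate over $|x|\le1$ against $\pi$, and use $\pi P_t=\pi$ for each integer $t$. ∎

## References

[1] J. Cerrillo and J. Cao. Non-Markovian dynamical maps: numerical processing of open quantum trajectories. *Phys. Rev. Lett.* 112, 110401, 2014.

[2] D. Crommelin and E. Vanden-Eijnden. Diffusion estimation from multiscale data by operator eigenpairs. *Multiscale Model. Simul.* 9, 1588–1623, 2011.

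[3] Yu. A. Davydov. Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* 13, 691–696, 1968.

[4] K.-J. Engel and R. Nagel. *One-Parameter Semigroups for Linear Evolution Equations.* Springer, 2000.

[5] A. Ganguly. Asymptotic analysis of estimators of ergodic stochastic differential equations. arXiv:2411.03623, 2024.

[6] E. Gobet. LAN property for ergodic diffusions with discrete observations. *Ann. Inst. H. Poincaré Probab. Statist.* 38, 711–737, 2002.

[7] E. Gobet, M. Hoffmann and M. Reiß. Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.* 32, 2223–2253, 2004.

[8] I. C. Gohberg and M. G. Krein. *Introduction to the Theory of Linear Nonselfadjoint Operators.* American Mathematical Society, 1969.

[9] L. P. Hansen and J. A. Scheinkman. Back to the future: generating moment implications for continuous-time Markov processes. *Econometrica* 63, 767–804, 1995.

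[10] Y. Iguchi and A. Beskos. Parameter inference for hypo-elliptic diffusions under a weak design condition. arXiv:2312.04444, 2023.

[11] M. Kessler. Estimation of an ergodic diffusion from discrete observations. *Scand. J. Statist.* 24, 211–229, 1997.

[12] M. Kessler and M. Sørensen. Estimating equations based on eigenfunctions for a discretely observed diffusion process. *Bernoulli* 5, 299–314, 1999.

[13] I. Kontoyiannis and S. P. Meyn. Large deviations asymptotics and the spectral theory of multiplicatively regular Markov processes. *Electron. J. Probab.* 10, 61–123, 2005.

[14] D. Kristensen. Pseudo-maximum likelihood estimation in two classes of semiparametric diffusion models. *J. Econometrics* 156, 239–259, 2010.

[15] N. V. Krylov. On diffusion processes with drift in $L_{d+1}$. arXiv:2102.11465, 2021.

[16] N. V. Krylov and M. V. Safonov. A certain property of solutions of parabolic equations with measurable coefficients. *Math. USSR-Izv.* 16, 151–164, 1981.

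[17] B. Ya. Levin. *Lectures on Entire Functions.* American Mathematical Society, 1996.

[18] Y. T. Lin, Y. Tian, D. Livescu and M. Anghel. Data-driven learning for the Mori–Zwanzig formalism: a generalization of the Koopman learning framework. *SIAM J. Appl. Dyn. Syst.* 20, 2558–2601, 2021.

[19] W. K. Newey. Efficient instrumental variables estimation of nonlinear models. *Econometrica* 58, 809–837, 1990.

[20] D. Nguyen. Exact and approximate maximum likelihood estimation for multivariate diffusions under high-frequency sampling. arXiv:2611.22675, 2026.

[21] Y. Nishiyama. Asymptotic theory of semiparametric Z-estimators for stochastic processes with applications to ergodic diffusions and time series. *Ann. Statist.* 37, 3555–3579, 2009.

[22] H. Ruzayqat, D. M. Bortz and V. Dukić. WAIVES: Weak-form asymptotically-unbiased instrumental-variable estimation for SDEs. arXiv:2611.23951, 2026.

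[23] M. Sørensen. Efficient estimation for ergodic diffusion processes sampled at high frequency. arXiv:2401.04689, 2024.

[24] M. Uchida and N. Yoshida. Adaptive estimation of an ergodic diffusion process based on sampled data. *Stochastic Process. Appl.* 122, 2885–2924, 2012.

[25] S. M. Ulam. *A Collection of Mathematical Problems.* Interscience, 1960.

[26] N. Yoshida. Estimation for diffusion processes from discrete observation. *J. Multivariate Anal.* 41, 220–242, 1992.
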